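# A SHORT PROOF THAT COXLARS TRACES THE ELASTIC NET PATH

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu (2012) computes the elastic net solution path of Cox's proportional hazards model by solving a sequence of ordinary differential equations. The published justification uses six lemmas and an induction whose details are omitted. We give a short, complete proof. It rests on one identity, which compares the curves on the two sides of a transition and handles entering and leaving predictors together. The proof also shows that the curves exist and that transitions cannot accumulate at a positive penalty. The algorithm needs one convention: a predictor that touches its threshold and turns back must keep its status. An example shows that the theorem is false otherwise.

**Key words and phrases:** Cox's proportional hazards model; elastic net; LARS; LASSO; monotone gradient; solution path.

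## 1. Introduction

The model of Cox (1972) links a survival time to covariates $x\in\mathbb R^p$ through the hazard

$$h(y\mid x)=h_0(y)\exp(x^T\beta), \tag{1.1}$$

with $h_0$ unknown. The LASSO (Tibshirani (1996, 1997)) and the elastic net (Zou and Hastie (2005)) give sparse estimates of $\beta$. To tune them, one wants the estimate for every value of the $L_1$ penalty.

For least squares this path is piecewise linear, and it is computed by the algorithms of Osborne, Presnell, and Turlach (2000) and Efron et al. (2004). For model (1.1) it is curved. Park and Hastie (2007) tracked it by predictor-corrector steps. Wu (2012) described its pieces by ordinary differential equations (ODEs), in a family of algorithms named CoxLARS. Theorem 1 of that paper asserts that CoxLAR-ridge with the Cox-LASSO modification produces the exact path when predictors enter and leave one at a time. Its proof follows Efron et al. (2004). It studies the constrained form of the problem, expands the loss to second order, and identifies the direction of the path through a quadratic program.

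Shorter arguments are known for piecewise linear paths. They verify the optimality conditions along the computed path (Rosset and Zhu (2007), Tibshirani (2013)), and we adopt this plan. The difficulty is to show that the conditions survive a transition. The closest argument that we know is that of Lei (2017, Theorem 3.2) for a related least squares homotopy. It compares slopes by block matrix inversion, once for entry and once for exit. Bringmann et al. (2016) obtain the direction from a nonnegative least squares problem.

For general convex losses, Zhou and Wu (2014) derive the ODE that holds inside a piece, and Xiao, Wu, and Zhou (2015) extend least angle regression. Bieker, Gebken, and Peitz (2020) give first-order necessary conditions at the kinks of a nonlinear path. On a curved path, however, the relevant slope can be zero, and a comparison of slopes then decides nothing.

We compare points instead of slopes. At a common value of the penalty, monotonicity of the gradient shows that the new curve satisfies the disputed inequality strictly exactly when the old curve violates it. No block inversion, Taylor expansion, auxiliary program, or prior study of the true path is needed. Pairing two candidate solutions through a monotone map is a classical device for complementarity problems (Karamardian (1969)), and our Lemma 3 is a nonlinear form of the sign change under a principal pivot (Cottle, Pang, and Stone (1992)).

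Section 2 states the algorithm and the theorem, and Section 3 gives the three facts used to prove it. Section 4 contains the example and Section 5 some comments. Proofs are in the appendix.

## 2. The CoxLARS Algorithm

Subject $i=1,\dots,n$ has covariates $x_i$, observed time $y_i$, failure indicator $\delta_i$, and risk set $R_i=\{l:y_l\ge y_i\}$. For a fixed $\gamma\ge0$, put

$$L(\beta)=\sum_{i=1}^n\delta_i\log\sum_{l\in R_i}\exp\{(x_l-x_i)^T\beta\}+\frac\gamma2\|\beta\|_2^2. \tag{2.1}$$

This is the negative log partial likelihood plus a ridge term. (Wu (2012) prints the likelihood with the opposite sign, but the convexity used there requires the present one.) The function $L$ is real analytic, and $L\ge0$ because $i\in R_i$. The problem, numbered (2.16) in Wu (2012), is

$$\min_\beta\ L(\beta)+\lambda\|\beta\|_1. \tag{2.2}$$

Write $b$ for the gradient of $L$ and $M$ for its Hessian. Like Wu, we take $M$ to be positive definite. This always holds for $\gamma>0$, and Remark 2 removes the assumption for $\gamma=0$. Then (2.2) has at most one solution, and integrating $M$ along a segment gives

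$$(v-u)^T\{b(v)-b(u)\}>0\qquad\text{for }u\ne v. \tag{2.3}$$

The path is indexed by $t=-\lambda\in I$, where $I=(-\infty,0]$ if $L$ has a minimizer and $I=(-\infty,0)$ otherwise.

### 2.1. Pieces and slacks

A sign vector $s\in\{-1,0,1\}^p$ has active set $\mathcal A=\{j:s_j\neq0\}$. A step of CoxLAR-ridge starts at some $t^*<0$, from a point with $b_{\mathcal A}(\beta)=t^*s_{\mathcal A}$ and $\beta_{\mathcal A^c}=0$, and follows

$$\frac{d}{dt}\beta_{\mathcal A}=-M_{\mathcal A,\mathcal A}(\beta)^{-1}\operatorname{sign}(b_{\mathcal A}(\beta)),\qquad\beta_{\mathcal A^c}=0. \tag{2.4}$$

By the chain rule, (2.4) says that $b_{\mathcal A}$ has derivative $s_{\mathcal A}$ until one of its components vanishes, which cannot happen before $t=0$. The ODE is therefore equivalent to

$$b_{\mathcal A}(\beta)=ts_{\mathcal A},\qquad\beta_{\mathcal A^c}=0. \tag{2.5}$$

By (2.3), this system has at most one solution, which we call $\beta^s(t)$. Lemma 2 gives its existence and smoothness. Define the *slacks*

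$$g^s_j(t)=\begin{cases}s_j\beta^s_j(t),&j\in\mathcal A,\\[2pt]-t-|b_j(\beta^s(t))|,&j\notin\mathcal A.\end{cases} \tag{2.6}$$

### 2.2. Transitions and the Cox-LASSO modification

Wu's entry times $T_j$ and exit times $S_j$ are the times at which these slacks first fall to zero. At such a time predictor $j$ is *switched*. If it is inactive, $s_j$ becomes $-\operatorname{sign}(b_j)$. If it is active, $s_j$ becomes $0$; this is the Cox-LASSO modification.

We call a zero of a slack a *touch* if the same slack is positive again immediately afterwards. No switch is made at a touch.

**Algorithm 1.** CoxLAR-ridge with the Cox-LASSO modification.

1. Put $t_0=-\max_j|b_j(0)|$, $s=0$, and $\beta(t)=0$ for $t\le t_0$.
2. For $m=0,1,\dots$, as long as $t_m<0$:
   - (a) Take the index $j$ with $g_j^s(t_m)=0$, and switch it unless this zero is a touch.
   - (b) With the resulting $s$, let $t_{m+1}$ be the first zero of a slack in $(t_m,0)$, or $0$ if there is none. Put $\beta(t)=\beta^s(t)$ on $[t_m,t_{m+1}]\cap I$.

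The *"one at a time" condition* is that the index in step 2(a) is always unique.

**Theorem 1.** *If the "one at a time" condition holds, then Algorithm 1 is well defined, and $\beta(t)$ solves (2.2) with $\lambda=-t$ for every $t\in I$. Each compact subset of $I$ contains finitely many $t_m$. In particular, the algorithm stops after finitely many steps if $L$ has a minimizer.*

**Remark 1.** Touches do not occur in least squares, and Wu (2012) does not discuss them. A touch can be regarded as an entry and an exit at the same instant. If "one at a time" is read as excluding this, then Algorithm 1 is exactly the published algorithm and Theorem 1 gives the published assertion.

If touches are admitted, our convention is forced. By Lemmas 1 and 3, the curve obtained by switching at a touch ceases to be optimal at once. Thus, under the "one at a time" condition, the rule of switching at every zero gives the solution path if and only if it meets no touch. Theorem 1 covers every case in which that rule is correct.

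**Remark 2.** Theorem 1 remains true when $M$ is singular, as it is for $\gamma=0$ and $p\ge n$. Moreover, $\beta(t)$ is still the only solution for $t<0$. This is checked at the end of the appendix.

## 3. Properties of the Pieces

The first lemma restates the usual optimality conditions in terms of slacks.

**Lemma 1.** *If all slacks of $s$ are nonnegative at $t\le0$, then $\beta^s(t)$ solves (2.2) with $\lambda=-t$. For $t<0$ the converse also holds.*

The second says that a piece can be continued to the end of the path, and that its slacks do not oscillate.

**Lemma 2.** *If $\beta^s(t^*)$ exists for some $t^*<0$, then $\beta^s$ exists and is analytic on $J=I\cap[t^*,0]$. A slack that is not identically zero on $J$ has finitely many zeros in each compact subset of $J$.*

The third is the main step: switching a predictor reverses the sign of its slack.

**Lemma 3.** *Let $g_j^s(t^*)=0$ with $t^*<0$, and let $s'$ result from switching $j$ at $t^*$. Then $\beta^{s'}(t^*)=\beta^s(t^*)$, and for all $t>t^*$ close enough to $t^*$,*

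$$\operatorname{sign}g_j^{s'}(t)=-\operatorname{sign}g_j^{s}(t). \tag{3.1}$$

So when a slack is about to become negative, the switch makes it positive, and Lemma 1 continues to apply.

## 4. An Example

**Example 1.** We show that touches occur in Cox's model. Let $n=8$, $p=2$, and $\gamma=0$. One subject, with covariates $(0,0)$, fails first. The other seven are censored later. Their covariates are $(1,2)$, $(0,-4)$, $(-1,-1)$, and four copies of $(-1,0)$. Then

$$L(\beta)=\log\left(1+e^{\beta_1+2\beta_2}+e^{-4\beta_2}+e^{-\beta_1-\beta_2}+4e^{-\beta_1}\right).$$

The origin is interior to the convex hull of the covariates, so $M$ is positive definite and $L$ has a minimizer. At $\beta=(\log w,0)$, with $D=w^2+2w+5$,

$$b_1=\frac{w^2-5}{D},\qquad b_2=\frac{2w^2-4w-1}{D},\qquad b_2-b_1=\frac{(w-2)^2}{D}. \tag{4.1}$$

Since $b(0)=(-1/2,-3/8)$, predictor 1 enters alone at $t_0=-1/2$. On the first piece $t=b_1$, and $w$ increases from $1$. For $1\le w\le2.2$ we have $b_2<0$, so the slack of predictor 2 is $(w-2)^2/D$. It has a touch at $w=2$, where $t_1=-1/13$.

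Suppose that predictor 2 is admitted at $t_1$, so that $s=(1,1)$. Lemma 3 gives $\beta_2(t)<0$ just after $t_1$. This coefficient never returns to zero, since by (4.1) the equations $\beta_2=0$ and $b_1=b_2=t$ force $t=t_1$. Also, $\beta_1+\beta_2$ has derivative $s^TM^{-1}s>0$, so $\beta_1(t)>\log2$.

This run therefore has only two transitions, each a single entry. Yet $\beta_2$ and $b_2$ are both negative on $(-1/13,0)$, and the output solves (2.2) for no $\lambda\in(0,1/13)$. The proof of Lemma 1 in Wu (2012) excludes an initial slope of the wrong sign for the entering coefficient. It does not exclude a zero slope, which is what occurs here.

## 5. Discussion

The proof of Theorem 1 uses only that $L$ is analytic, bounded below, and has a positive definite Hessian. It therefore applies to any loss with these properties, such as the logistic loss with a ridge term. The comparison in Lemma 3 uses only (2.3), and analyticity serves to rule out infinitely many zeros of a slack. For implementation, the event to detect is a change of sign of a slack.

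## Appendix

We use two textbook facts about real analytic functions (Krantz and Parks (2002)). First, if an analytic system $G(z,t)=0$ holds at a point where $\partial G/\partial z$ is invertible, then it has a local analytic solution $z(t)$ through that point. Second, an analytic function on an open interval either vanishes identically or has finitely many zeros in each compact subset.

**Proof of Lemma 1.** By convexity, $\beta$ solves (2.2) with $\lambda=-t$ if and only if $b_j(\beta)=t\operatorname{sign}(\beta_j)$ whenever $\beta_j\ne0$, and $|b_j(\beta)|\le-t$ whenever $\beta_j=0$. Given (2.5), the $j$th condition follows from $g_j^s(t)\ge0$, and is equivalent to it when $t<0$. ∎

**Proof of Lemma 2.** System (2.5) says that $\beta$ minimizes the strictly convex function $F_t(\beta)=L(\beta)-ts^T\beta$ on the subspace $\{\beta_{\mathcal A^c}=0\}$. Such a function has a minimizer if and only if it is coercive, that is, tends to infinity with $\|\beta\|$. Hence $F_{t^*}$ is coercive. For $t^*\le t<0$ and $\theta=t/t^*\in(0,1]$, so is

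$$F_t=\theta F_{t^*}+(1-\theta)L\ge\theta F_{t^*}.$$

If $0\in I$, then $F_0=L$ is coercive too. Thus $\beta^s$ exists on $J$.

Since $M_{\mathcal A,\mathcal A}$ is invertible and solutions of (2.5) are unique, $\beta^s$ is analytic on an open interval containing $J$. The zeros of $g_j^s$ in $J$ are those of the analytic function $\beta_j^s(t)$ if $j\in\mathcal A$, and of $t^2-b_j(\beta^s(t))^2$ otherwise. This gives the last claim. ∎

**Proof of Lemma 3.** The point $\beta^s(t^*)$ has $\beta_j=0$ and $b_j=t^*e$, where $e=\pm1$ is the nonzero one of $s_j$ and $s'_j$. It therefore solves (2.5) for both sign vectors, and by Lemma 2 both curves continue past $t^*$.

Take $t$ slightly larger than $t^*$. Of the points $\beta^s(t)$ and $\beta^{s'}(t)$, let $u$ be the one for which $j$ is inactive and $v$ the other. Then $u_j=0$ and $b_j(v)=te$, and by continuity $b_j(u)=-e|b_j(u)|$. Every $k\ne j$ has either $u_k=v_k=0$ or $b_k(u)=b_k(v)=ts_k$. Hence

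$$(v-u)^T\{b(v)-b(u)\}=ev_j\{t+|b_j(u)|\}=-g_j^s(t)\,g_j^{s'}(t). \tag{A.1}$$

If $u\neq v$, the two slacks have strictly opposite signs by (2.3). If $u=v$, then $v_j=0$ and $|b_j(u)|=-t$, so both vanish. ∎

**Proof of Theorem 1.** For $t\le t_0$ the slacks of $s=0$ are nonnegative, so $\beta(t)=0$ is optimal. We prove the following claim by induction on $m$.

> After step 2(a) at $t_m$, the curve $\beta^s$ passes through $\beta(t_m)$, and all its slacks are positive immediately after $t_m$.

The claim implies that $t_{m+1}>t_m$ is well defined and that the slacks are nonnegative on $[t_m,t_{m+1}]\cap I$. By Lemma 1, $\beta(t)$ is then optimal on that interval.

Let $s$ be the sign vector on arrival at $t_m$, and let $j$ be the index in step 2(a). By the "one at a time" condition, the other slacks are positive at $t_m$. A switch does not move the point $\beta(t_m)$, by Lemma 3. So these slacks keep their values at $t_m$ and stay positive nearby, whether or not $j$ is switched.

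The slack $g_j^s$ has a constant nonzero sign immediately after $t_m$. Indeed, for $m=0$ it equals $t_0-t$. For $m\ge1$ it is positive just after $t_{m-1}$, so its zeros are isolated by Lemma 2. If the sign is positive, then $t_m$ is a touch and $s$ is kept. If it is negative, then $j$ is switched and its new slack is positive by Lemma 3. This proves the claim.

Finally, there are at most $3^p$ sign vectors, and by the claim none of those used has an identically zero slack. Apply Lemma 2 to each, starting from the first $t_m$ at which step 2(b) uses it. Together their slacks have finitely many zeros in any compact subset of $I$, and every $t_{m+1}<0$ is one of these zeros. So the $t_m$ have no accumulation point in $I$, and the pieces cover $I$. ∎

**Proof of Remark 2.** Let $\gamma=0$. Let $N$ be the space of vectors $v$ such that $x_l^Tv$ is constant over $l\in R_i$ whenever $\delta_i=1$. The form $v^TM(\beta)v$ is a sum of variances of $x_l^Tv$ over these risk sets, with positive weights. So $N$ is the null space of $M(\beta)$ for every $\beta$. By (2.1), $L$ is constant along $N$, and it is strictly convex modulo $N$.

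Call an index set *free* if it supports no nonzero vector of $N$. If $\mathcal A$ is free, then $M_{\mathcal A,\mathcal A}$ is positive definite and (2.3) holds on $\{\beta_{\mathcal A^c}=0\}$. If also $0\in I$, then $L$ is coercive modulo $N$, and hence on that subspace. The preceding proofs therefore apply as long as the active sets are free.

The empty set is free, and so is any subset of a free set. Suppose that $\mathcal A$ is free and that the slack of some $j\notin\mathcal A$ vanishes at $t_m$. If $\mathcal A\cup\{j\}$ supported a nonzero $v\in N$, then $v_j\ne0$. The identity $v^Tb\equiv0$ and (2.5) would give $b_j=ct$, with $c$ constant, on the piece ending at $t_m$. But the slack $-t(1-|c|)$ cannot be positive before $t_m$ and zero at $t_m<0$.

Thus all active sets are free, and so is $E_t=\{j:|b_j(\beta(t))|=-t\}$ for each $t<0$. Uniqueness now follows as in Tibshirani (2013, Section 2). Two solutions differ by an element of $N$, so they have the same gradient. Both are then supported in $E_t$, and they coincide. ∎
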